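# LIMITS TO THE LOCAL $C_L$ CRITERION AND TO THE RATE OF CONVERGENCE IN BROADBAND ESTIMATION OF LONG MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fractional exponential (FEXP) estimator of the memory parameter $d$ of a Gaussian time series, and a local version of Mallows' $C_L$ computed from the first $m$ Fourier frequencies. For exponentially decaying cepstral coefficients, Hurvich (2001) proved that this criterion is asymptotically unbiased when $m\sim \mathrm{Const}\cdot n^\alpha$ with $\frac12<\alpha<1$. He suggested that the lower bound on $\alpha$ is unnecessary. We disprove this and find the exact threshold. Let $R_n$ be the mean squared error at the best order. If $d\ne0$ and $m\to\infty$, then under a regularity condition allowing both exponential and power law decay, the criterion is asymptotically unbiased for the local mean integrated squared error if and only if $m^2R_n\to\infty$. In Hurvich's setting this means $\alpha\ge\frac12$. We also answer his question of whether an ARMA short-memory component can give a rate faster than $(\log n)/n$. Among ARFIMA$(2,d,0)$ models with complex roots, $R_n$ has order $(\log n)/n$ almost everywhere and order $1/n$ on a dense family of curves, and $nR_n$ can diverge arbitrarily slowly. Yet none of these models has $R_n$ of exact order $(\log n)^s/n$ with $0<s<1$.

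## 1. INTRODUCTION

Let $Y_0,\ldots,Y_{n-1}$, with $n$ even, be observations on a stationary Gaussian series whose spectral density is

$$f(\omega)=|1-e^{-i\omega}|^{-2d}f^*(\omega),\qquad \log f^*(\omega)=\sum_{k=0}^\infty\gamma_k\cos(k\omega).$$

We assume throughout that $|d|<\frac12$ and $\sum k|\gamma_k|<\infty$. The FEXP estimator of $d$ (Janacek, 1982) truncates the cosine series at an order $h$ and fits the resulting model to the whole log periodogram by least squares.

Moulines and Soulier (1999) and Hurvich and Brodsky (2001) showed that its mean squared error, MSE, can be made $O[(\log n)/n]$ when the $\gamma_k$ decay exponentially. Iouditsky, Moulines and Soulier (2001) proved that this rate is minimax over analytic classes, and studied an adaptive choice of $h$. Moulines and Soulier (2000) justified the global $C_L$ criterion for estimating the entire spectrum.

Hurvich (2001) proposed a local $C_L$, aimed at $d$ itself and based on $m\sim\mathrm{Const}\cdot n^\alpha$ frequencies. He assumed exponential decay of the $\gamma_k$ and a matching lower bound on the bias. For $\frac12<\alpha<1$, he showed that the criterion is asymptotically unbiased for a local mean integrated squared error, which in turn is asymptotically proportional to MSE. Hsieh and Hurvich (2026) have recently studied the expectation of a similar local criterion in kernel spectral estimation.

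Hurvich (2001) indicated two possible improvements, and to our knowledge neither has been settled. First, his simulations suggested that unbiasedness holds without the condition $\alpha>\frac12$. Second, he remarked that some ARMA models violating his bias condition might permit a rate faster than $(\log n)/n$.

We show that the first suggestion is false whenever $d\neq0$. Under Assumption 1 below, which is weaker than his conditions, the exact requirement is $m^2R_n\to\infty$. His theorem therefore extends to $\alpha=\frac12$, the smallest value he simulated, and to no smaller value. The failure affects the choice of order. For the ARFIMA$(1,d,0)$ models of his simulations and $\alpha<\frac12$, the order minimizing the expected criterion has MSE of exact order $n^{-2\alpha}$.

The second suggestion is correct, already for ARFIMA$(2,d,0)$ models with complex roots. We construct such models whose rate is $1/n$, and others whose rate is slower than $1/n$ by an arbitrarily slowly growing factor. We prove that rates such as $(\log n)^{1/2}/n$ cannot occur exactly in this family. We also show that, for $\frac12\le\alpha<1$, the expected criterion never exploits the faster rates.

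Section 2 fixes notation. Section 3 treats the bias of the criterion, and Section 4 treats ARFIMA$(2,d,0)$ models. The lemmas are proved in the Appendices.

## 2. THE LOCAL $C_L$ CRITERION

Let $\tilde n=n/2-1$ and $\omega_j=2\pi j/n$. For $1\le j\le\tilde n$, put

$$w_j=[2\pi nf(\omega_j)]^{-1/2}\sum_{t=0}^{n-1}Y_te^{-i\omega_jt},\qquad \varepsilon_j=\log|w_j|^2+\gamma,\qquad \mu_j=\log f(\omega_j),$$

where $\gamma$ is Euler's constant. Then $y=\mu+\varepsilon$ is the log periodogram, shifted by $\gamma$.

Let $V_k$ and $\tilde V$ have entries $\cos(k\omega_j)$ and $\log[2\sin(\omega_j/2)]$. Let $H$ be the projection onto the span of $V_0,\ldots,V_h,\tilde V$, and put $\hat y=Hy$. The coefficient of $\tilde V$ in $\hat y$ is $-2\hat d_{\rm FEXP}$. Let $W$ be the projection onto the first $m$ coordinates, $\|x\|_W^2=x'Wx$, and $\sigma^2=\pi^2/6$. The criterion and its two targets are

$$C_L(h)=\|y-\hat y\|_W^2+2\sigma^2\mathrm{Tr}(WH),$$

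$$\mathrm{MISE}_m(h)=E\|\hat y-\mu\|_W^2,\qquad \mathrm{MSE}(h)=E[\hat d_{\rm FEXP}-d]^2 .$$

The centred expected criterion and its bias are

$$Q(h)=E[C_L(h)]-E\|\varepsilon\|_W^2,\qquad D(h)=Q(h)-\mathrm{MISE}_m(h).$$

The candidate orders are $h_0\le h\le\sqrt n$, with $h_0\geq1$ fixed. Over this range, let $R_n$ be the minimum of MSE and let $h^E$ be any minimizer of $E[C_L(h)]$. Since an additive constant does not affect the choice of $h$, we measure the relative bias by

$$U_n=\inf_{t\in\mathbb R}\ \max_h\frac{|D(h)-t|}{\mathrm{MISE}_m(h)},$$

and call the criterion asymptotically unbiased if $U_n\to0$.

## 3. THEORETICAL RESULTS

Define

$$\tau_h=\sum_{k>h}|\gamma_k|,\qquad \bar h=\Big(\sum_{k>h}k^{-2}\Big)^{-1},\qquad b_h=\frac{\bar h}2\sum_{k>h}\frac{\gamma_k}k .$$

Then $h<\bar h<h+1$ and $2|b_h|\le\tau_h=O(1/h)$. We also write

$$N=n/h,\qquad L=\log_+(N/m),\qquad g=\sum_{k>h}\gamma_kV_k,\qquad v=\tilde V+\sum_{k=1}^h\frac{V_k}k,$$

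where $\log_+x=\max(\log x,0)$. Bounds hold for large $n$, uniformly in $h$, $m$ and $j$. The positive constants $c$ and $C$ may depend on $f$ and may change from line to line. The notation $A\asymp B$ means $cB\le A\le CB$.

ASSUMPTION 1. *There is a $c_0>0$ such that $|b_h|\ge c_0\tau_h>0$ and $\tau_{h+1}\ge c_0\tau_h$ for all $h\ge h_0$.*

For a suitable $h_0$, this holds under the conditions of Hurvich (2001), and then $R_n\asymp(\log n)/n$. It also holds if $\gamma_k\sim\mathrm{Const}\cdot k^{-1-\beta}$ with $\beta>1$, and then $R_n\asymp n^{-2\beta/(2\beta+1)}$. See Appendix 1.

The first three lemmas do not require Assumption 1.

LEMMA 1. *Let $e=E(\varepsilon)$ and $\Delta=\mathrm{Cov}(\varepsilon)-\sigma^2I$. Then $\sum_j|e_j|=O(\log^2n)$ and $\sum_{j,k}|\Delta_{jk}|=O(\log^3n)$. Moreover, for some $\delta>0$ and all $j\le n^{3/4}$,*

$$e_j=\frac\kappa j+O(j^{-1-\delta}),\qquad \kappa=\frac{d\tan(\pi d)}{\pi}. \tag{1}$$

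Note that $\kappa>0$ for every $d\ne0$.

LEMMA 2. *Let $P$ be the projection onto the span of $V_0,\ldots,V_h$. Put $r=(I-P)\tilde V$ and $B=-r'g/(2\|r\|^2)$. Then $P_{jj}\asymp1/N$, and the entries of $Pg$ and $r-v$ are $O(N^{-1}\log n)$. Both $\|v\|^2$ and $\|r\|^2$ equal $n/(4\bar h)+O(\log^2n)$. Finally,*

$$v_j=-\log_+(N/j)+O(1),\qquad B=b_h+O(N^{-1}\log^2n).$$

LEMMA 3. *For $1\le h\le\sqrt n$ and $1\le m\le\tilde n$,*

$$\mathrm{MSE}(h)=(b_h^2+\sigma^2\bar h/n)[1+o(1)], \tag{2}$$

$$\mathrm{MISE}_m(h)^{1/2}=[m\,\mathrm{MSE}(h)]^{1/2}[2L+O(1)]+O(m^{1/2}\tau_h), \tag{3}$$

$$\mu_j-E(\hat y_j)=g_j+2b_hv_j+O(N^{-1}\log^4n), \tag{4}$$

$$\sum_{j\le m}\mathrm{Var}(\hat y_j)\asymp m(1+L^2)/N, \tag{5}$$

$$D(h)=2\sum_{j\le m}e_j(g_j+2b_hv_j)+O(N^{-1}\log^6n). \tag{6}$$

*In particular,*

$$D(h)=O(\tau_h\log^3n+N^{-1}\log^6n). \tag{7}$$

LEMMA 4. *Under Assumption 1, let $h_n$ be the smallest $h\ge h_0$ with $\tau_h^2\le h/n$. Then $h_n\to\infty$, $h_n=O(n^{1/3})$, and $R_n\asymp\tau_{h_n}^2\asymp h_n/n$. There is a $\nu>0$ such that $\tau_l\le C(h/l)^\nu\tau_h$ for $l\ge h\ge h_0$.*

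THEOREM 1. *Under Assumption 1,*

$$\mathrm{MISE}_m(h)=m\,\mathrm{MSE}(h)\,[2L+O(1)]^2. \tag{8}$$

*If also $m\le\min(N,n^{3/4})$, then*

$$D(h)=-2\kappa\, b_h\log m\,\log(N^2/m)+O(|b_h|\log n)+O(N^{-1}\log^6n). \tag{9}$$

PROOF OF THEOREM 1. Assumption 1 and (2) give $\tau_h=O(|b_h|)=O(\mathrm{MSE}^{1/2})$, so (8) follows from (3). By (1), $\sum_{j\le m}|e_jg_j|=O(\tau_h\log n)$. By (1) and Lemma 2,

$$\sum_{j\le m}e_jv_j=-\kappa\sum_{j\le m}\frac{\log(N/j)}j+O(\log n)=-\frac\kappa2\log m\,\log(N^2/m)+O(\log n).$$

Substitution in (6) gives (9). ∎

THEOREM 2. *Suppose that Assumption 1 holds and $m\to\infty$.*

*(a) If $m^2R_n\to\infty$, then $\max_h|D(h)|/\mathrm{MISE}_m(h)\to0$.*

*(b) If $d\ne0$, then along any subsequence on which $m^2R_n$ is bounded,*

$$U_n\ \ge\ \frac{c\log m}{mR_n^{1/2}\log n}\ \ge\ c'>0 .$$

*Thus, for $d\neq 0$, the criterion is asymptotically unbiased if and only if $m^2R_n\to\infty$.*

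In Hurvich's setting the threshold is $m\asymp(n/\log n)^{1/2}$. If $d\neq0$ and $m\sim\mathrm{Const}\cdot n^\alpha$ with $0<\alpha<\frac12$, the relative bias is at least $c\,n^{1/2-\alpha}(\log n)^{-1/2}$. The orders used to prove this are of size $\log n$, so they are among those he allows.

PROOF OF THEOREM 2. (a) Since $R_n=O(n^{-2/3})$, we have $m\ge n^{1/3}$ eventually. Consider first the orders for which $m\le N^{3/4}$. For these $L\asymp\log n$, and (2), (8) and (9) give

$$\frac{|D(h)|}{\mathrm{MISE}_m(h)}\le\frac C{mR_n^{1/2}}+\frac{C\log^4n}m\to0 .$$

If $m>N^{3/4}$, then monotonicity in $m$ and (8) give $\mathrm{MISE}_m(h)\ge cN^{3/4}\mathrm{MSE}(h)$. By (7) and $\mathrm{MSE}(h)\ge c/N$, the ratio is then $O(N^{-1/4}\log^6n)$. This tends to zero because $N\ge\sqrt n$.

(b) Take $h=h_n$ and $l=Kh_n$. By Lemma 4, we can fix the integer $K$ so large that $|b_l|\le|b_h|/2$. At both orders, $N\asymp1/R_n$, $\mathrm{MSE}\asymp R_n$ and $m=O(N^{1/2})$. Hence both have $\mathrm{MISE}_m\asymp mR_n\log^2n$, and their values of $\log(N^2/m)$ differ by $O(1)$. Since $|b_h|\asymp R_n^{1/2}$, $\kappa\ne0$ and $\log m\to\infty$, (9) gives

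$$|D(h)-D(l)|\ge cR_n^{1/2}\log m\,\log n .$$

Any constant $t$ is at least half this distance from one of $D(h)$ and $D(l)$. This proves the first inequality. The second holds because $(\log m)/m$ is decreasing, $m\le CR_n^{-1/2}$, and $\log(1/R_n)\asymp\log n$. ∎

We next examine the ratio $\mathrm{MSE}(h^E)/R_n$, which Hurvich (2001, Table 1) estimated by simulation.

THEOREM 3. *Suppose that Assumption 1 holds.*

*(a) If $m^2R_n\to\infty$ and $mR_n\to0$, then $\mathrm{MSE}(h^E)/R_n\to1$.*

*(b) Let $d\ne0$, let $b_h>0$ for all $h\ge h_0$, and let $m\sim\mathrm{Const}\cdot n^\alpha$ with $\alpha>0$. If $m^2R_n\to0$, then $\mathrm{MSE}(h^E)\asymp m^{-2}$, so that $\mathrm{MSE}(h^E)/R_n\to\infty$.*

*(c) If $\gamma_k\sim\mathrm{Const}\cdot k^{-1-\beta}$ with $\beta>1$, and $mR_n\to\infty$, then $\mathrm{MSE}(h^E)/R_n\to\infty$.*

Part (b) applies, for $0<\alpha<\frac12$, to every ARFIMA$(1,d,0)$ model with $d\neq0$ and a positive autoregressive coefficient. For positive power law coefficients and $d\ne0$, the ratio tends to one when

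$$\frac\beta{2\beta+1}<\alpha<\frac{2\beta}{2\beta+1},$$

and to infinity when $\alpha\in(0,1)$ lies outside the closure of this interval.

PROOF OF THEOREM 3. (a) By Theorem 2, $Q(h)\sim\mathrm{MISE}_m(h)$ uniformly. Let $L_n$ be the value of $L$ at $h_n$. Then $L_n\to\infty$, because $mR_n\to0$. Put $x=h/h_n$ and fix a large $K$.

For $1/K\le x\le K$, (8) gives $Q(h)\sim4mL_n^2\,\mathrm{MSE}(h)$ uniformly. For $x<1/K$, we have $L\ge L_n$, so $Q(h)\ge mL_n^2\,\mathrm{MSE}(h)$, while Lemma 4 gives $\mathrm{MSE}(h)\ge cK^{2\nu}R_n$. For $x>K$, we have $\mathrm{MSE}(h)\ge cxR_n$. In that range $L_n\le(1+L)(1+\log x)$, so (5) gives

$$Q(h)\ge c\,mL_n^2R_n\,x/(1+\log x)^2 .$$

Comparison with $h=h_n$ shows that, for large $K$, the minimizers of both $Q$ and MSE satisfy $1/K\le x\le K$. The conclusion follows.

(b) Here $m\le\sqrt n\le N$, so (9) applies to every candidate order. For $h\ge h_n$, the last remainder in (9) is smaller than $\mathrm{MISE}_m(h)$, by (5). Therefore

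$$mQ(h)/\log^2n\ \ge\ -Cm\tau_{h_n}=o(1)\qquad(h\ge h_n). \tag{10}$$

For $h\le h_n$ we have $N\ge m^2$, so $L\asymp\log n$. Also $m^2h/n=o(1)$. Thus (2), (8) and (9) give

$$mQ(h)/\log^2n=A_h(mb_h)^2-A_h'\,mb_h+o(1),\qquad A_h\asymp1,\quad A'_h\asymp1. \tag{11}$$

Now $m\tau_{h_0}\to\infty$ and $m\tau_{h_n}\to0$, while $b_h\asymp\tau_h\asymp\tau_{h+1}$. Hence, for each fixed $\eta>0$, some $h\le h_n$ has $c\eta\le mb_h\le\eta$. Taking $\eta$ small shows that the minimum of (11) is eventually below a fixed negative number. By (10), $h^E<h_n$. By (11), $mb_{h^E}\asymp1$. Equation (2) finishes the proof.

(c) Again $Q(h)\sim\mathrm{MISE}_m(h)$ uniformly. Fix $\eta>0$. For $h\ge\eta h_n$, (5) gives $\mathrm{MISE}_m(h)\ge c\eta\, mR_n$.

Now take $h=\lceil\eta'h_n\rceil$ with $\eta'>0$ fixed. Then $L=0$ eventually, so the variance (5) is at most $C\eta'mR_n$. The orthogonality relations (15) of Appendix 2 give

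$$\|g\|^2\le C\Big(n\sum_{k>h}\gamma_k^2+\tau_h^2+n\tau_{\tilde n}^2\Big)=O(1).$$

Also $b_h^2\|v\|^2=O(nh^{-2\beta-1})=O(1)$. By (4), the squared bias contributes $o(mR_n)$ to $\mathrm{MISE}_m(h)$. Choosing $\eta'$ small shows that $h^E<\eta h_n$ eventually. Hence $\mathrm{MSE}(h^E)\ge c\eta^{-2\beta}R_n$, and $\eta$ is arbitrary. ∎

## 4. RESULTS FOR ARFIMA(2, d, 0) MODELS

We now drop Assumption 1 and take $h_0=1$. Let $z=ae^{i\theta}$ belong to the half disc $\Omega=\{|z|<1,\ \mathrm{Im}\,z>0\}$, and let

$$f^*(\omega)=\mathrm{Const}\cdot|1-ze^{-i\omega}|^{-2}\,|1-\bar ze^{-i\omega}|^{-2}.$$

Then $\gamma_k=4\,\mathrm{Re}(z^k)/k$ for $k\geq1$, so none of these models is a FEXP model of finite order. Put

$$T_h(z)=\sum_{k>h}\frac{z^k}{k^2},\qquad S_h(z)=zT_h'(z)=\sum_{k>h}\frac{z^k}k,\qquad h^*=\frac{\log n}{2\log(1/a)} .$$

We have $b_h=2\bar h\,\mathrm{Re}\,T_h$. Let $Z_h=\{z\in\Omega:\mathrm{Re}\,T_h(z)=0\}$ and $Z=\bigcup_{h\ge1}Z_h$.

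LEMMA 5. *The angle $\phi_h=\arg(S_h/T_h)$ lies in $(0,\pi/2)$. Uniformly for $h\ge1$ and for $z$ in compact subsets of $\Omega$,*

$$|T_h|\asymp a^hh^{-2},\qquad|S_h|\asymp a^hh^{-1},\qquad\phi_h\asymp h^{-1},\qquad|\mathrm{Re}\,S_h|+|\mathrm{Re}\,T_h|\ge ca^hh^{-3}.$$

LEMMA 6. *Fix $z\in\Omega$. If an infinite sequence $h_1<h_2<\cdots$ satisfies $|\cos\arg T_{h_i}(z)|\le e^{-h_i}$ for all $i$, then the ratios $h_{i+1}/h_i$ are unbounded.*

THEOREM 4. *For these models, and any $|d|<\frac12$, the following hold.*

*(a) For Lebesgue almost every $z$, $nR_n\sim\sigma^2h^*$.*

*(b) The set $Z$ is a dense countable union of smooth curves. If $z\in Z$, then $nR_n\to\sigma^2\bar h$, where $h$ is the first index with $z\in Z_h$. If $z\notin Z$, then $nR_n\to\infty$.*

*(c) For every positive function $\psi(n)\to\infty$, there is a dense set of $z$ for which $nR_n\to\infty$ and $nR_n=O[\psi(n)]$.*

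*(d) If $nR_n\to\infty$ and $nR_n=o(\log n)$, then $\liminf_nR_n/R_{Kn}=1$ for every integer $K\ge2$. In particular, there is no $z$ with $R_n\asymp(\log n)^s/n$ for some $0<s<1$, or with $R_n\asymp(\log\log n)/n$.*

The bound in (c) holds along the full sequence of sample sizes. Part (d) says that in every intermediate case there are arbitrarily large $n$ at which multiplying the sample size by $K$ gives essentially no gain.

The proof of (c) adapts Khintchine's (1926) construction of singular vectors, with the curves $Z_h$ in place of rational lines. Lemma 6 uses the determinant method of Bombieri and Pila (1989).

PROOF OF THEOREM 4. Let

$$F(x)=\min_{h\ge1}\,(xb_h^2+\sigma^2\bar h).$$

This function is increasing and concave, and $F(x)/x$ is decreasing. Taking $h=\lceil h^*\rceil$ and using Lemma 5 gives

$$F(n)\le\sigma^2h^*+O(1). \tag{12}$$

The minimizing orders are therefore $O(\log n)$, and (2) yields $nR_n\sim F(n)$.

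We first describe the sets $Z_h$. Since $T_h'\ne0$, each is a smooth curve, possibly disconnected, and is closed in $\Omega$. In the coordinate $\zeta=\log z$ we have $d\log T_h/d\zeta=S_h/T_h$. Thus $Z_h$ has tangent direction $e^{-i\phi_h}$. Lemma 5 now gives three facts on any compact subset of $\Omega$.

(i) For large $l$, $\partial\arg T_l/\partial\theta=\mathrm{Re}(S_l/T_l)\asymp l$. Hence each nonempty open set meets $Z_l$ for all large $l$.

(ii) Along a fixed arc of $Z_h$, parametrized by arc length in $\zeta$, the derivative of $\arg T_l$ is $\pm|S_l/T_l|\sin(\phi_l-\phi_h)$. For large $l$ it has constant sign and modulus at least $cl$. Hence the arc meets $Z_l$ for all large $l$.

(iii) For fixed $k$ and large $l$ we have $\phi_l<\phi_k$, so $Z_l$ and $Z_k$ cross transversally wherever they meet.

(a) Fix $a$ and a compact interval of values of $\theta$. By (i), the set of $\theta$ with $|\cos\arg T_h|\le h^{-2}$ has measure $O(h^{-2})$. The set $Z$ is null. By the Borel–Cantelli lemma and Fubini's theorem, almost every $z$ therefore satisfies $|b_h|\ge c(z)a^hh^{-3}$ for all $h\geq1$.

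Fix such a $z$ and $0<\eta<1$. Orders $h\le(1-\eta)h^*$ have $nb_h^2\ge cn^\eta/\log^6n$, and all others have $\bar h\ge(1-\eta)h^*$. Together with (12), this proves (a).

(b) Density follows from (i). The limits are immediate from the definition of $F$.

(c) Replacing $\psi$ by a smaller function, we may assume that it is nondecreasing and that $\psi(n)\le\sqrt n$. Let $J_1$ be any closed disc in $\Omega$. By (i), choose $h_1$ so that $Z_{h_1}$ meets its interior. Put $n_1=1$.

Suppose that $J_i$, $h_i$ and $n_i$ have been chosen, and that $Z_{h_i}$ meets the interior of $J_i$. By (ii) and (iii), there is an $h_{i+1}>h_i$ such that $Z_{h_{i+1}}$ meets $Z_{h_i}$ at an interior point $z_i$ of $J_i$, and is transversal to $Z_i$ throughout $J_i$. Choose $n_{i+1}>n_i$ with $\psi(n_{i+1})\ge h_{i+1}$.

Since $b_{h_i}$ vanishes at $z_i$, this point has an open neighbourhood in $J_i$ on which

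$$b_{h_i}^2\le1/n_{i+1}.$$

By transversality, the neighbourhood contains a point of $Z_{h_{i+1}}\setminus Z_i$. Let $J_{i+1}$ be a closed disc centred at that point, contained in the neighbourhood and disjoint from $Z_i$.

Take $z\in\bigcap_iJ_i$. Then $z\notin Z$, so $nR_n\to\infty$. If $i\ge2$ and $n_i\le n<n_{i+1}$, then $nb_{h_i}^2\le1$ and $h_i\le\psi(n)$. Hence $F(n)\le1+\sigma^2[\psi(n)+1]$, as required.

(d) Here $z\notin Z$ and $F(x)=o(\log x)$. As $x\to\infty$, any order $h$ attaining $F(x)$ therefore satisfies $h\to\infty$, $h=o(\log x)$ and $b_h^2\le(\log x)/x$. By Lemma 5, for large $x$,

$$|\cos\arg T_h|\le Cha^{-h}[(\log x)/x]^{1/2}\le e^{-h}.$$

List the orders that attain $F(x)$ for large $x$ as $h_1<h_2<\cdots$. Since $F$ is a lower envelope of lines with increasing intercepts, $h_i$ and $h_{i+1}$ both attain it at some point $x_i$, and $x_i\to\infty$.

By Lemma 6, $h_{i+1}/h_i\to\infty$ along a subsequence. Along it $h_i=o[F(x_i)]$, because $F(x_i)\ge\sigma^2h_{i+1}$. Using the order $h_i$ at the point $x_i/K$ gives

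$$F(x_i/K)\le F(x_i)/K+\sigma^2(h_i+1)=F(x_i)[1/K+o(1)] .$$

Let $n$ be an even integer nearest to $x_i/K$. The monotonicity of $F(x)$ and of $F(x)/x$ gives $R_n/R_{Kn}\le1+o(1)$ along these $n$. It also gives $\liminf R_n/R_{Kn}\ge1$.

Finally, each rate listed in (d) would imply $\liminf R_n/R_{Kn}\ge cK$ with $c$ independent of $K$, which is impossible for large $K$. ∎

THEOREM 5. *Let $m\sim\mathrm{Const}\cdot n^\alpha$ with $\frac12\le\alpha<1$. For every $z\in\Omega$,*

$$n\,\mathrm{MSE}(h^E)\ge[1+o(1)]\,\sigma^2h^* .$$

*In particular, $\mathrm{MSE}(h^E)/R_n\ge c\log n$ for each $z\in Z$.*

PROOF OF THEOREM 5. At $h=\lceil h^*\rceil$ we have $\tau_h=O(n^{-1/2})$. Thus (2), (3) and (7) give $Q(\lceil h^*\rceil)=O(mn^{-1}\log^3n)$.

Fix $0<\eta<1$ and let $h\le(1-\eta)h^*$, so that $a^{2h}\ge n^{\eta-1}$. For $j\le m$,

$$g_j=4\,\mathrm{Re}\,S_h+O(a^h\omega_j),\qquad v_j=\log\omega_j+\sum_{k=1}^hk^{-1}+O(h\omega_j).$$

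Since $b_h=O(a^h/h)$, (4) gives

$$\mu_j-E(\hat y_j)=A+2b_h\log(j/m)+O[a^h(n^{\alpha-1}+n^{-1/3})],$$

where $A=4\,\mathrm{Re}\,S_h+O(|b_h|\log n)$ does not depend on $j$. By Lemma 5,

$$|A|+|b_h|\ge c\,(|\mathrm{Re}\,S_h|+|\mathrm{Re}\,T_h|)/\log n\ge ca^h/\log^4n .$$

The functions $1$ and $\log x$ are linearly independent in $L^2(0,1)$, so $\sum_{j\le m}[A+2b_h\log(j/m)]^2\ge cm(A^2+b_h^2)$. Consequently $\mathrm{MISE}_m(h)\ge cma^{2h}/\log^8n$.

Because $ma^h\ge cn^{\eta/2}$, (7) shows that $D(h)$ is negligible beside this bound. Thus $Q(h)\ge cmn^{\eta-1}/\log^8n$, which exceeds $Q(\lceil h^*\rceil)$. Hence $h^E>(1-\eta)h^*$ eventually, and (2) completes the proof. ∎

## 5. DISCUSSION

The threshold in Theorem 2 comes from leakage. For $d\ne0$, the log periodogram has a bias close to $\kappa/j$. Since these terms have one sign, they accumulate over the window. When $b_h>0$, (11) shows that the expected criterion then prefers a truncation bias of order $1/m$ to no bias at all. This is harmless only if $m^{-2}$ is small relative to $R_n$.

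Theorem 4 concerns individual spectral densities and the best nonrandom order, so it does not conflict with the minimax bound of Iouditsky *et al.* (2001). Appendix 1 of Hurvich (2001) offers an AR(2) component with real roots $\pm\rho$ as a case with rate $1/n$. In that model, however, only the odd $\gamma_k$ vanish, and every $b_h$ is positive. The curves $Z_h$ supply valid examples.

Our results on order selection concern the expectation of the local $C_L$, and we make no claim about its random minimizer. We have not treated tapered or pooled periodograms. We also do not know whether Theorem 4(d) extends to ARMA components of higher order.

## APPENDIX 1

Hurvich (2001) assumes that $|\gamma_k|\le Ca^kk^{-p}$ and that $|b_h|\asymp a^hh^{-p}$ for large $h$, where $0<a<1$ and $p\ge0$. Since $2|b_h|\le\tau_h\le Ca^hh^{-p}$, Assumption 1 follows for a suitable $h_0$, and $h_n\asymp\log n$. For an AR(1) component with coefficient $\rho\in(0,1)$ we have $\gamma_k=2\rho^k/k$, so every $b_h$ is positive and we may take $h_0=1$.

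If $\gamma_k\sim\mathrm{Const}\cdot k^{-1-\beta}$ with a nonzero constant, then $|b_h|\asymp\tau_h\asymp h^{-\beta}$ for large $h$. Assumption 1 again holds, with $h_n\asymp n^{1/(2\beta+1)}$.

PROOF OF LEMMA 4. The bounds $0<\tau_h\le C/h$ give $h_n\to\infty$ and $h_n=O(n^{1/3})$. By minimality of $h_n$,

$$h_n/n\ge\tau_{h_n}^2\ge c_0^2\tau_{h_n-1}^2>c_0^2(h_n-1)/n .$$

By (2), $\mathrm{MSE}(h)\asymp\tau_h^2+h/n$. The first term is nonincreasing in $h$ and the second is increasing, so $R_n\asymp h_n/n$.

Take an integer $K\ge2/c_0$ and split the sum defining $b_h$ at $Kh$. This gives

$$c_0\tau_h\le|b_h|\le\tfrac12(\tau_h-\tau_{Kh})+\tau_h/K .$$

Hence $\tau_{Kh}\le(1-c_0)\tau_h$, and iteration proves the last assertion. ∎

## APPENDIX 2

PROOF OF LEMMA 1. We use the following bound of Moulines and Soulier (1999), which refines Theorem 2 of Robinson (1995). If $f^*$ is positive and continuously differentiable, then for $1\le k\le j\le\tilde n$,

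$$|E(w_jw_k)|+|E(w_j\bar w_k)-1_{\{j=k\}}|\le C\log(1+j)\,k^{-|d|}j^{|d|-1}. \tag{13}$$

Put $s_j=E|w_j|^2$ and $p_j=|E(w_j^2)|$. The covariance matrix of $(\mathrm{Re}\,w_j,\mathrm{Im}\,w_j)$ has eigenvalues $(s_j\pm p_j)/2$. These are bounded above, by (13). To bound them below, let $\mathcal D(x)=\sum_{t=0}^{n-1}e^{itx}$. For any angle $\vartheta$,

$$\mathrm{Var}[\mathrm{Re}(e^{i\vartheta}w_j)]=\frac1{8\pi n}\int_{-\pi}^\pi\frac{f(x)}{f(\omega_j)}\,\big|e^{i\vartheta}\mathcal D(x-\omega_j)+e^{-i\vartheta}\mathcal D(x+\omega_j)\big|^2dx .$$

On $[\omega_j,\omega_j+1/n]$ we have $|\mathcal D(x-\omega_j)|\ge n/2$, $|\mathcal D(x+\omega_j)|\le n/6$ and $f(x)\ge cf(\omega_j)$. The variance is therefore at least $c$.

In polar coordinates, $|w_j|^2$ has the law of $X(s_j+p_j\cos\Theta)$, where $X$ is standard exponential and $\Theta$ is an independent uniform angle. Expanding the logarithm and using (13) gives

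$$e_j=s_j-1+O[j^{-2}\log^2(1+j)],\qquad\Delta_{jj}=O[j^{-2}\log^2(1+j)]. \tag{14}$$

Each $\varepsilon_j$ is an even function of a centred Gaussian vector, so its Hermite expansion has no linear term. Mehler's formula then bounds $|\mathrm{Corr}(\varepsilon_j,\varepsilon_k)|$ by the square of the largest canonical correlation between the two vectors. By (13) and the eigenvalue bounds,

$$|\Delta_{jk}|\le C\log^2(1+j)\,k^{-2|d|}j^{2|d|-2}\qquad(k<j).$$

Summation proves the first two assertions.

Now let $j\le n^{3/4}$, $\omega=\omega_j$ and $\lambda=n\omega=2\pi j$. We have

$$s_j=\int_{-\pi}^\pi\frac{1-\cos nx}{4\pi n\sin^2[(x-\omega)/2]}\,\frac{f(x)}{f(\omega)}\,dx .$$

The function $|x|^{2d}f(x)$ is positive and Lipschitz on $[-\pi,\pi]$. Substituting $x=\omega u$ therefore gives

$$s_j=\frac1{\pi\lambda}\int_{|u|\le\pi/\omega}\frac{1-\cos\lambda u}{(u-1)^2}\,|u|^{-2d}\,[1+O(\omega|u-1|)]\,du .$$

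The $O$-term contributes $O(\omega\log\lambda)$ to the integral over $|u|\le2$, and $O(\omega^{1-2|d|}\log n)$ over the remaining range. Extending the main term to the whole line adds $O(\omega^{1+2d})$. All three errors are $O(j^{-\delta})$ with $\delta=(1-2|d|)/5$. The resulting integral gives the fixed-$j$ limit of Hurvich and Beltrao (1993), whose behaviour for large $j$ we now determine.

Define

$$G(u)=\frac{|u|^{-2d}-1+2d(u-1)1_{\{|u-1|\le1/2\}}}{(u-1)^2}.$$

The kernel $(1-\cos\lambda u)/[\pi\lambda(u-1)^2]$ is symmetric about $1$ and has integral one. Hence

$$s_j-1=\frac1{\pi\lambda}\int_{\mathbb R}(1-\cos\lambda u)\,G(u)\,du+O(j^{-1-\delta}).$$

The function $G$ is integrable, and $\int_{|u|\le1/\lambda}|G|=O(\lambda^{2|d|-1})$. On $|u|\ge1/\lambda$, its supremum and total variation are $O(\lambda^{2|d|})$. Integration by parts gives $\int G(u)\cos\lambda u\,du=O(\lambda^{2|d|-1})$.

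Finally, $\int G$ is the principal value of $\int(|u|^{-2d}-1)(u-1)^{-2}du$. Folding the line onto $(0,1)$ by $u\mapsto-u$ and $u\mapsto1/u$, we obtain

$$\int G=\int_0^1(u^{2d}+u^{-2d}-2)\Big[\frac1{(1-u)^2}+\frac1{(1+u)^2}\Big]du=\sum_{k\text{ odd}}\frac{16d^2}{k^2-4d^2}=2\pi d\tan(\pi d).$$

Here the sum is over positive odd $k$. We expanded the bracket as $2\sum_{k\text{ odd}}ku^{k-1}$ and used the partial fraction series of the tangent. Since $\pi\lambda=2\pi^2j$, (1) follows from (14). ∎

PROOF OF LEMMA 2. Summing cosines gives $V_0'V_0=n/2-1$ and, for $0\le k,l\le\tilde n$ not both zero,

$$\big|V_k'V_l-(n/4)1_{\{k=l\}}\big|\le1. \tag{15}$$

We also use the following estimates of Hurvich and Brodsky (2001), which are restated in Appendix 2 of Hurvich (2001):

$$V_0'\tilde V=O(\log n),\qquad V_k'\tilde V=-\frac n{4k}+O(\log n)\quad(1\le k\le\tilde n),\qquad\|\tilde V\|^2=\frac{n\pi^2}{24}+O(\log^2n).$$

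By (15) and $h\le\sqrt n$, the Gram matrix of $V_0,\ldots,V_h$ is diagonally dominant. Its eigenvalues are $\asymp n$, and its inverse has absolute row sums $O(1/n)$. Therefore

$$P_{jj}\asymp n^{-1}\sum_{k=0}^h\cos^2(k\omega_j)\asymp1/N,$$

where the lower bound uses $\cos^2x+\cos^22x\ge c$.

For $k\le h$ we have $|V_k'g|\le\tau_h+n\tau_{\tilde n}=O(1)$ and $V_k'v=O(\log n)$. The coefficients of $Pg$ and $Pv$ on $V_0,\ldots,V_h$ are thus $O(n^{-1}\log n)$. Since $r=v-Pv$, this proves the bounds on the entries. It also gives $\|Pv\|^2=O(N^{-1}\log^2n)$. Moreover,

$$\|v\|^2=v'\tilde V+O(\log^2n)=\frac n4\Big(\frac{\pi^2}6-\sum_{k=1}^hk^{-2}\Big)+O(\log^2n),$$

which proves both norm estimates.

For $j\le N$, the definition of $v$ gives $v_j=\log(h\omega_j)+O(1)$. For $j>N$, summation by parts in $v_j=-\sum_{k>h}k^{-1}\cos(k\omega_j)$ gives $v_j=O[1/(h\omega_j)]=O(1)$.

Lastly, $r'V_k=-n/(4k)+O(\log n)$ for $h<k\le\tilde n$, and $r'V_k=O(n)$ for every $k$. Since $n\tau_{\tilde n}=O(1)$,

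$$r'g=-\frac n4\sum_{k>h}\frac{\gamma_k}k+O(\log n).$$

Division by $-2\|r\|^2$ gives the estimate of $B$. ∎

PROOF OF LEMMA 3. We have $H=P+rr'/\|r\|^2$. By Lemma 2, $P_{jk}=O(1/N)$ and $H_{jk}=O(N^{-1}\log^2n)$. For $j\le m$, $0\le\log_+(N/j)-L\le\log(m/j)$, and $\sum_{j\le m}\log^2(m/j)\le2m$. Hence

$$\|r\|_W=m^{1/2}[L+O(1)]. \tag{16}$$

The estimation error is

$$\hat d_{\rm FEXP}-d=B-r'\varepsilon/(2\|r\|^2).$$

By Lemmas 1 and 2, its mean is $b_h+O(N^{-1}\log^3n)$ and its variance is $\sigma^2/(4\|r\|^2)+O(N^{-2}\log^5n)$. Since $N\ge\sqrt n$, this proves (2).

Next,

$$\hat y-\mu=-2(\hat d_{\rm FEXP}-d)\,r+P\varepsilon-(I-P)g .$$

Each entry of $P\varepsilon$ has second moment $\sigma^2P_{jj}+O(N^{-2}\log^4n)=O(1/N)$. Each entry of $(I-P)g$ is $O(\tau_h+N^{-1}\log n)$. Minkowski's inequality, (16) and $1/N=O(\mathrm{MSE})$ give (3).

Put $u=(I-H)\mu=(I-P)g+2Br$. By Lemma 2,

$$u_j=g_j+2b_hv_j+O(N^{-1}\log^3n).$$

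Since $\mu-E(\hat y)=u-He$, (4) follows. Also $\mathrm{Var}(\hat y_j)=\sigma^2H_{jj}+O(N^{-2}\log^7n)$, so Lemma 2 and (16) give (5).

Finally, expanding $\|\varepsilon-(H\varepsilon-u)\|_W^2$ in the definition of $C_L$ gives

$$D(h)=2e'Wu-2\sum_{j\le m}\sum_{k\le\tilde n}H_{jk}(\Delta_{jk}+e_je_k).$$

The double sum is $O(N^{-1}\log^6n)$ by Lemma 1. This proves (6), and (7) follows from Lemmas 1 and 2. ∎

PROOF OF LEMMA 5. Termwise integration gives

$$S_h=z^{h+1}\int_0^1\frac{t^h\,dt}{1-tz},\qquad T_h=z^{h+1}\int_0^1\frac{t^h\log(1/t)\,dt}{1-tz}.$$

For $0<t\le1$, the number $1/(1-tz)$ has real part greater than $\frac12$ and positive imaginary part. This gives the orders of $|S_h|$ and $|T_h|$, and shows that $|\phi_h|<\pi/2$. By symmetrization,

$$\mathrm{Im}(S_h\bar T_h)=\frac{a^{2h+2}\,\mathrm{Im}\,z}2\int_0^1\!\!\int_0^1\frac{(ts)^h(t-s)\log(t/s)}{|1-tz|^2\,|1-sz|^2}\,dt\,ds .$$

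The numerator is nonnegative, with integral $2(h+1)^{-2}(h+2)^{-2}$. Thus $\mathrm{Im}(S_h\bar T_h)\asymp a^{2h}h^{-4}$, and $\sin\phi_h\asymp1/h$. The last assertion follows from

$$\mathrm{Im}(S_h\bar T_h)\le|S_h|\,|\mathrm{Re}\,T_h|+|T_h|\,|\mathrm{Re}\,S_h|.\qquad∎$$

PROOF OF LEMMA 6. Suppose that the ratios are bounded. After thinning the sequence, we may assume that $2\le h_{i+1}/h_i\le C$.

The function $z^{-h}T_h(z)=\sum_{k\ge1}z^k(h+k)^{-2}$ has, as $h\to\infty$, the asymptotic series

$$\mathcal A_z(h)=\sum_{q\ge0}(-1)^q(q+1)\Big(\sum_{k\ge1}k^qz^k\Big)h^{-q-2}.$$

This series in $1/h$ has radius of convergence zero. Indeed, the numbers $\sum_kk^qz^k$ have exponential generating function $ze^t/(1-ze^t)$, which is not entire, so they are not $O(C^q)$ for any $C$. The same is true for $\bar z$. Shifting the summation index gives the formal identity

$$\mathcal A_z(h-1)=z\,[h^{-2}+\mathcal A_z(h)]. \tag{17}$$

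A branch of $\arg[z^{-h}T_h(z)]$ has a real asymptotic series $\xi_0+\xi(h)$, where

$$\xi(h)=\xi_1h^{-1}+\xi_2h^{-2}+\cdots,\qquad\xi_1=-2\,\mathrm{Im}\frac1{1-z}\ne0 .$$

As formal series, $\mathcal A_z=\Lambda\mathcal A_{\bar z}$ with $\Lambda=\exp[2i(\xi_0+\xi)]$. Combining this with (17), for both $z$ and $\bar z$, gives

$$\mathcal A_{\bar z}(h)\,[\bar z\Lambda(h-1)-z\Lambda(h)]=h^{-2}\,[z-\bar z\Lambda(h-1)] .$$

The bracket on the left has the nonzero constant term $(\bar z-z)e^{2i\xi_0}$. If $\xi$ converged, so would $\mathcal A_{\bar z}$. Hence $\xi$ diverges. A formal Laurent series solving a nontrivial linear or quadratic equation with polynomial coefficients converges. It follows that the six series

$$1,\quad h,\quad h^2,\quad\xi,\quad h\xi,\quad\xi^2 \tag{18}$$

are linearly independent over $\mathbb R$.

By hypothesis, there are integers $k_i$ such that

$$x_i=\pi k_i+\pi/2-\theta h_i-\xi_0$$

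has the asymptotic expansion $\xi(h_i)$ to every order. Let $M_i$ be the $6\times6$ determinant with rows $(1,h_l,h_l^2,x_l,h_lx_l,x_l^2)$, for $l=i,\ldots,i+5$. By column operations, $M_i$ is $\pi^4$ times the same determinant with $k_l$ in place of $x_l$. Thus $M_i/\pi^4$ is an integer.

Since $\xi_1\ne0$, subtracting a fixed combination of the columns $1$, $x_l$ and $x_l^2$ reduces the column $h_lx_l$ to $O(h_i^{-3})$. Therefore

$$M_i=O(h_i^{0+1+2-1-3-2})=O(h_i^{-3}),$$

and so $M_i=0$ for all large $i$.

On the other hand, the span of (18) has a basis whose leading terms are $h^{q_1},\ldots,h^{q_6}$, with distinct exponents. Changing to this basis gives

$$M_i=\mathrm{Const}\cdot h_i^{q_1+\cdots+q_6}\Big\{\det\big[(h_l/h_i)^{q_s}\big]_{l,s}+o(1)\Big\},$$

with a nonzero constant. A generalized Vandermonde determinant at distinct positive points is nonzero, by Descartes' rule of signs. The six points $h_l/h_i$ range over a compact set of such configurations, so the determinant in braces is bounded away from zero. Hence $M_i\ne0$ for large $i$, a contradiction. ∎
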